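# MINIMAX LIMITS OF LOSS ADJUSTMENT WHEN THE CENSORING HAZARD IS KNOWN UP TO A COVARIATE-DEPENDENT FACTOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Doubly robust loss functions for right-censored data have a bias of order $\epsilon_S\epsilon_G$, the product of the errors in the working survival and censoring models. We determine how far this order can be lowered when the working censoring hazard is correct up to an unknown bounded factor that may vary arbitrarily with the covariates. Survival times are bounded, both errors are uniform relative errors, and the target is the best additive Hölder predictor of the log survival time. For the $L_2$-norm and Huber losses, and under regularity conditions on the working models, we obtain the minimax rate up to constants. It depends on the order $t^{\nu-1}$ of the survival density near time zero. When both errors equal $\epsilon$, the error that remains in large samples has order $\epsilon^2$ if $\nu=1$, and order $\epsilon^3$ if $\nu>1$. The improvement comes from a new adjusted loss that exploits early censoring, and no estimator goes below $\epsilon_S\epsilon_G^2$. The conditional median escapes this limit if it is additive and Hölder and no failure occurs in a known initial period. It can then be estimated at the complete-data rate up to a factor $n^{o(1)}$, without a survival model or a consistent estimate of the censoring factor.

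*Key words and phrases:* Adjusted loss functions, double robustness, higher-order orthogonality, minimax lower bound, proportional hazards, right-censoring.

## 1. Introduction

A standard way to learn from censored responses is to replace the loss function by an observable one with the same expectation. The idea goes back to the response transformations of Buckley and James (1979), Koul, Susarla and Van Ryzin (1981), and Leurgans (1987). Rubin and van der Laan (2007) give a doubly robust transformation, building on Robins and Rotnitzky (1992). Chen and Yi (2024) bring such adjustments into boosting, for the $L_2$-norm, $L_1$-norm, and Huber losses. Their augmented inverse-censoring probability weighted (AICPW) loss is unbiased when either working model is correct. They also state a lower bound of order $n^{-\alpha/(2\alpha+1)}$ for the error of their estimator.

When both working models are inexact, with errors $\epsilon_S$ and $\epsilon_G$, the AICPW loss has a bias of order $\epsilon_S\epsilon_G$. Sandqvist (2024) develops regression theory for censored outcomes from this product form. For expected conditional covariances, treatment effects, and related functionals, Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) prove that the product cannot be improved when only the two error levels are known.

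These lower bounds suggest that double robustness is the end of the road. However, a censoring model has both a shape in time and a level that varies between subjects, and the shape may be known far better than the level. A constant dropout hazard whose value depends on many covariates is the simplest example. We ask how far the results of Chen and Yi (2024) can be improved in this situation, with no smoothness or sparsity imposed on the level.

We give three answers.

First, for the $L_2$-norm and Huber losses, with bounded survival times and a correct censoring shape, we find the minimax rate as a function of $n$, $\epsilon_S$, and $\epsilon_G$. The rate is governed by how gradually failures begin. If the survival density vanishes at time zero like a power of $t$, a new adjusted loss achieves a third-order bias.

Second, if failures begin only after a known delay and $\epsilon_G$ decays polynomially, the rate is $n^{-\alpha/(2\alpha+1)}+\epsilon_S\epsilon_G^2$. In this case we also find the exact cost of an error in the shape.

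Third, the term $\epsilon_S\epsilon_G^2$ is unavoidable for these two losses even under a correctly specified regression model. It disappears for a correctly specified median when failures are delayed.

The closest results are those of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025), who beat the product rate in partially linear models by using non-Gaussian treatment noise. Bonhomme, Jochmans and Weidner (2024) construct higher-order orthogonal moments from a parametric conditional likelihood. In our problem the survival distribution is nonparametric at each covariate value, which limits the attainable order. We know of no earlier improvement of this kind for censored data.

Several ingredients are borrowed. The leading term of our adjustment resembles the inversion formula for multiplicative censoring (Vardi (1989); Brunel, Comte and Genon-Catalot (2016)). Using very short durations for identification is an idea from Heckman and Honoré (1989). Our median loss starts from the estimating equation of Ying, Jung and Wei (1995). The lower bounds hide a latent class inside a continuous covariate, as in Robins and Ritov (1997).

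Section 2 sets up the problem, and Section 3 constructs the adjusted losses. Section 4 defines the estimator, Section 5 states the minimax results, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Notation and Framework

### 2.1. Survival data and objective

Let $T$ be the survival time, scaled to lie in $(0,1)$. Let $C$ be the censoring time and $X\in[0,1]^p$ the covariate vector. We observe $n$ independent copies of $O=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. Throughout, $T$ and $C$ are independent given $X$.

Let $\rho$ be the Huber function with a fixed threshold $\eta\in(0,\infty]$, so that $\rho(0)=0$ and $\psi(z)=\rho'(z)=\max\{-\eta,\min(z,\eta)\}$. The choice $\eta=\infty$ gives half the $L_2$-norm loss. For a predicted value $v$ of $\log T$, write
$$
\ell_v(t)=\rho(\log t-v),\qquad \psi_v(t)=\psi(\log t-v).
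$$
Then $\psi_v=-\partial\ell_v/\partial v$ and $0\le\psi_v'(t)\le 1/t$.

Fix $\alpha>1/2$, $B>0$, and $v_-<v_+<0$. Let $\mathcal F$, assumed nonempty, consist of the functions $f(x)=\sum_{j=1}^pf_j(x_j)$ with values in $[v_-,v_+]$ whose components have $\alpha$-Hölder norm at most $B$. As in Chen and Yi (2024), the target is
$$
f_0=\operatorname*{argmin}_{f\in\mathcal F}R(f),\qquad R(f)=E\{\ell_{f(X)}(T)\}.\tag{2.1}
$$
We call a distribution *well specified* if $f_0(x)$ also minimizes $E\{\ell_v(T)\mid X=x\}$ over all $v$. This is assumed only where stated.

Let $\|\cdot\|$ be the $L_2$-norm under the law of $X$, and put
$$
a=\frac{\alpha}{2\alpha+1},\qquad r_n=n^{-a}.
$$
Thus $r_n$ is the usual rate for complete data.

### 2.2. Working models

Let $S(t|x)$ be a working survivor function for $T$, with density $q(t|x)$ on $(0,1)$. Let $G(t|x)=\exp\{-\Lambda(t|x)\}$ be a working survivor function for $C$, with hazard $\lambda(t|x)$. Both are treated as fixed, as they would be after conditioning on a separate training sample. We usually suppress $x$. For a constant $M\ge1$, we impose the following conditions for every $x$.

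**(C1)** $1/M\le\lambda(t)\le M$ on $(0,1)$.

**(C2)** One of the following holds.

* *Gradual onset.* For some $\nu\in[1,\infty)$, we have $t^{\nu-1}/M\le q(t)\le Mt^{\nu-1}$ on $(0,1)$.
* *Delayed onset*, written $\nu=\infty$. For a known $t_*\in(0,e^{v_-})$, we have $q=0$ on $(0,t_*)$ and $1/M\le q\le M$ on $(t_*,1)$.

**(C3)** The working predictor $\theta(x)=\operatorname{argmin}_v\int\ell_vq\,dt$ is additive. Its components have Hölder norm at most $B-1/M$, and its values lie in $[v_-+1/M,\,v_+-1/M]$.

For a truncated Weibull or gamma distribution, $\nu$ is the shape parameter. Condition (C3) places $\theta$ inside $\mathcal F$ and is used only for lower bounds.

### 2.3. Errors of the working models

A subscript zero marks a true quantity. Let $0<\epsilon_S,\epsilon_G\le1/2$ and $0\le\epsilon_0\le\epsilon_G$. The class $\mathcal P$ contains all distributions, with any law of $X$, such that for all $x$ and $t\in(0,1)$,
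$$
|q_0(t|x)-q(t|x)|\le\epsilon_S\,q(t|x),\tag{2.2}
$$
$$
\lambda_0(t|x)=\lambda(t|x)\{1+s(x)+\tilde s(t,x)\},\qquad |s|\le\epsilon_G,\quad|\tilde s|\le\epsilon_0.\tag{2.3}
$$
Here $s$ is the error in the level of the censoring hazard and $\tilde s$ is the error in its shape. Both are merely measurable. When $\epsilon_0=0$, the true and working hazards are proportional. When $\epsilon_0=\epsilon_G$, nothing special is assumed about the shape.

We study
$$
\mathcal R_n=\inf_{\hat f}\sup_{P\in\mathcal P}E\|\hat f-f_0\|,
$$
where the infimum is over all estimators. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ never depend on $n$, $\epsilon_S$, $\epsilon_G$, $\epsilon_0$, or $x$.

## 3. Adjusting Loss Functions with Early Censoring

### 3.1. Adjustment strategies

For a locally absolutely continuous $\ell$ and a function $h$ with $\int_0^1(t|\ell'|+|h|)\,dt<\infty$, define
$$
\mathcal T(\ell,h)=\ell(Y)+\int_0^Y\ell'\Big(\frac1G-1\Big)dt+\frac{(1-\Delta)h(Y)}{G(Y)}-\int_0^Y\frac{h\lambda}{G}\,dt.\tag{3.1}
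$$
The first two terms form the transformation of Leurgans (1987). The last two form an augmentation of the type in Robins and Rotnitzky (1992). Integration by parts shows that the usual AICPW loss is $\mathcal T(\ell_v,h^{\rm A}[\ell_v])$, where
$$
h^{\rm A}[\ell](t)=\frac1{S(t)}\int_t^1S\ell'\,du.\tag{3.2}
$$

We propose a different augmentation. Fix an integer $m\ge1$ and a set $\mathcal K\subseteq\{2,\ldots,m\}$. For $k\in\mathcal K$, let $K_k$ vanish outside $[0,1]$ and equal on $[0,1]$ the polynomial of degree below $m$ with
$$
\int_0^1K_k(y)y^j\,dy=\mathbb I(j=k-1),\qquad j=0,\ldots,m-1.\tag{3.3}
$$
Choose bandwidths $0<b_k\le b_*$, where $b_*=1/(2M)$ under gradual onset and $b_*=t_*/M$ under delayed onset. With $J_k[\ell]=\int_0^1S\Lambda^k\ell'\,dt$, set
$$
h^{\rm E}[\ell](t)=\frac{\Lambda(t)\ell'(t)}{\lambda(t)}-\frac1{S(t)}\sum_{k\in\mathcal K}\frac{k-1}{k}\,\frac{J_k[\ell]}{b_k^{k}}\,K_k\Big\{\frac{\Lambda(t)}{b_k}\Big\}.\tag{3.4}
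$$
We call $\mathcal T(\ell_v,h^{\rm E}[\ell_v])$ the *early-censoring corrected* (ECC) loss.

The first term of (3.4) removes the bias that is linear in $s$, whatever the survival distribution. What remains is a power series starting at $s^2$, which is no improvement on AICPW when $\epsilon_S\asymp\epsilon_G$. The sum in (3.4) cancels selected terms of this series. Failures are rare near time zero, so a subject's own early censoring record gives a nearly unbiased estimate of $s(X)^k$. No smoothing over $x$ is involved.

### 3.2. Properties of the adjusted loss functions

**Proposition 1.** *Let $U=1-G_0/G$. Under (C1) and (2.3), for $T$ with a bounded conditional density on $(0,1)$,*
$$
E\{\mathcal T(\ell,h)\mid X\}-E\{\ell(T)\mid X\}=\int_0^1S_0\,(hU'-\ell'U)\,dt.\tag{3.5}
$$

In particular, the ECC loss is exactly unbiased when $G_0=G$.

Let $L^*(O,v)=\mathcal T(\ell_v,h[\ell_v])$ be either adjusted loss. By linearity and Fubini's theorem, it is absolutely continuous in $v$, with negative derivative $Z(O,v)=\mathcal T(\psi_v,h[\psi_v])$. Its *gradient bias* is
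$$
\beta=\sup_{x}\sup_{v\in[v_-,v_+]}\big|E\{Z(O,v)-\psi_v(T)\mid X=x\}\big|.
$$

**Proposition 2.** *Assume (C1) and (C2), and let $P\in\mathcal P$.*

*(a) The AICPW loss has $\beta\lesssim\epsilon_S\epsilon_G$. For some $P\in\mathcal P$ with $\tilde s=0$, it has $\beta\gtrsim\epsilon_S\epsilon_G$.*

*(b) For fixed $m$, and with the convention $b_k^\infty=0$, the ECC loss has*
$$
\beta\lesssim\epsilon_0+\epsilon_S\epsilon_G^2+\epsilon_G^{m+1}+\sum_{2\le k\le m,\ k\notin\mathcal K}\epsilon_G^k+\sum_{k\in\mathcal K}\big(\epsilon_S\epsilon_Gb_k^\nu+\epsilon_0\big)b_k^{1-k}.\tag{3.6}
$$

Part (a) shows that the AICPW loss gains nothing from a correct censoring shape.

## 4. Estimation with the Adjusted Loss Functions

Given an adjusted loss $L^*$, let $\hat f_n$ be any measurable element of $\mathcal F$ such that
$$
\frac1n\sum_{i=1}^nL^*\{O_i,\hat f_n(X_i)\}\le\min_{f\in\mathcal F}\frac1n\sum_{i=1}^nL^*\{O_i,f(X_i)\}+\frac{2(v_+-v_-)^2}{n}.\tag{4.1}
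$$

For the $L_2$-norm loss, $Z(O,v)=Z(O,0)-v$. Hence (4.1) is least squares with pseudo-responses $Z(O_i,0)$, and it can be solved by a functional gradient procedure. Starting from any $f^{(0)}\in\mathcal F$, take
$$
g^{(j)}\in\operatorname*{argmax}_{g\in\mathcal F}\sum_{i=1}^nZ\{O_i,f^{(j)}(X_i)\}g(X_i),\qquad f^{(j+1)}=f^{(j)}+\frac{2}{j+2}\big(g^{(j)}-f^{(j)}\big).
$$
The direction is chosen as in Algorithm 1 of Chen and Yi (2024), and the update is a Frank–Wolfe step. The optimization error after $j\ge1$ steps is at most $2(v_+-v_-)^2/(j+2)$ (Jaggi (2013, Thm. 1)), so $f^{(n)}$ satisfies (4.1).

For the other losses, the adjusted criterion need not be convex. Our results then concern (4.1), not a particular algorithm.

## 5. Theoretical Results

### 5.1. Minimax rates

For $k\ge2$ and finite $\nu$, define
$$
\nu_k=(\nu+1-k)_+,\qquad\omega_k=\frac{\nu_k}{\nu_k+(2k-1)a},\qquad\xi_k=r_n^{\omega_k}(\epsilon_S\epsilon_G)^{1-\omega_k}.
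$$

**Theorem 1.** *Consider the $L_2$-norm or Huber loss. Assume (C1)–(C3) with gradual onset, $\epsilon_0=0$, and $\epsilon_S\ge r_n$. Then*
$$
\mathcal R_n\asymp r_n+\epsilon_S\epsilon_G^2+\max_{2\le k\le\lceil\nu\rceil+1}\min\big(\epsilon_G^k,\ \xi_k\big).\tag{5.1}
$$
*The rate is attained by (4.1) with the AICPW or the ECC loss, chosen and tuned using $(n,\alpha,\nu,\epsilon_S,\epsilon_G)$.*

The $k$th term in the maximum compares the cost $\epsilon_G^k$ of ignoring $s^k$ with the cost $\xi_k$ of estimating it from early censoring. The theorem says that no method improves on the cheaper of these two options.

For fixed errors, $\xi_k\to0$ as $n\to\infty$ when $k\le\lceil\nu\rceil$, whereas $\xi_{\lceil\nu\rceil+1}=\epsilon_S\epsilon_G$. This gives the following consequence.

**Corollary 1.** *In the setting of Theorem 1, with $\epsilon_S$ and $\epsilon_G$ fixed, both $\liminf_n\mathcal R_n$ and $\limsup_n\mathcal R_n$ have order*
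$$
\epsilon_S\epsilon_G^2+\epsilon_G\min\big(\epsilon_S,\ \epsilon_G^{\lceil\nu\rceil}\big).
$$
*For $\epsilon_S=\epsilon_G=\epsilon$, this order is $\epsilon^2$ if $\nu=1$ and $\epsilon^3$ if $\nu>1$.*

As an illustration with shrinking errors, take $\alpha=2$ and $\epsilon_S=\epsilon_G=n^{-1/10}$. The worst-case AICPW bias has order $n^{-1/5}$ for every $\nu$. The minimax rate (5.1) is $n^{-1/5}$ for $\nu=1$, $n^{-16/55}$ for $\nu=2$, and $n^{-3/10}$ for all $\nu\ge11/5$.

Under delayed onset the bandwidths need not shrink, and we also allow an error in the shape.

**Theorem 2.** *Consider the $L_2$-norm or Huber loss. Assume (C1)–(C3) with delayed onset and $\epsilon_S\ge r_n$. Suppose that $\epsilon_G^{m+1}\le r_n+\epsilon_S\epsilon_G^2$ for a fixed integer $m\ge2$. Then*
$$
\mathcal R_n\asymp r_n+\epsilon_S\epsilon_G^2+\min(\epsilon_0,\ \epsilon_S\epsilon_G).\tag{5.2}
$$
*If $\epsilon_0\le\epsilon_S\epsilon_G$, the rate is attained by the ECC loss with $\mathcal K=\{2,\ldots,m\}$ and all $b_k=b_*$. Otherwise, it is attained by the AICPW loss.*

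A suitable $m$ exists whenever $\epsilon_G$ decays polynomially in $n$, and $m=2$ suffices if $\epsilon_G\le\epsilon_S$. With a correct shape and equal errors, the complete-data rate is attainable exactly when $\epsilon\lesssim r_n^{1/3}$. The product bound requires $\epsilon\lesssim r_n^{1/2}$. The product rate becomes optimal once the shape error reaches $\epsilon_S\epsilon_G$.

### 5.2. Dependence on the loss function

The term $\epsilon_S\epsilon_G^2$ is not caused by misspecification of the regression model.

**Theorem 3.** *Consider the $L_2$-norm or Huber loss, and assume (C1)–(C3). For every $n$ and every estimator, the supremum of $E\|\hat f-f_0\|$ over well-specified $P\in\mathcal P$ with uniform $X$ and $\tilde s=0$ is at least a constant multiple of $\epsilon_S\epsilon_G^2$.*

The conditional median, which is the target of the $L_1$-norm loss, behaves differently. Let $b_*=t_*/M$. For $y\in[0,M]$, let $K^y$ vanish outside $[0,b_*]$ and equal there the polynomial of degree below $m$ such that $\int_0^{b_*}K^y\pi=\int_0^y\pi$ for every polynomial $\pi$ of degree below $m$. Put $\widehat U(t)=\mathcal T(0,K^{\Lambda(t)}\circ\Lambda)$, and define
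$$
L^*(O,v)=-\int_{v_-}^{v}\bigg\{\frac{\mathbb I(Y>e^w)}{G(e^w)}-\frac{1-\widehat U(e^w)}2\bigg\}dw.\tag{5.3}
$$
This loss uses no working survival model.

**Theorem 4.** *Assume (C1) and (2.3). Suppose that $T>t_*$ almost surely, for a known $t_*\in(0,e^{v_-})$, and that $T$ has a bounded conditional density that is at least $1/M$ on $[e^{v_-},e^{v_+}]$. Suppose that the conditional median $f_0$ of $\log T$ belongs to $\mathcal F$. Then there is a constant $A$, free of $m$, such that (4.1) with the loss (5.3) satisfies*
$$
E\|\hat f_n-f_0\|\le A^m\Big(r_n+\epsilon_0+\frac{\epsilon_G^{m+1}}{m!}\Big).
$$
*In particular, if $\epsilon_0=0$ and $m$ is the least integer with $m!\ge n$, the error is at most $r_n\exp\{O(\log n/\log\log n)\}$, uniformly over $\epsilon_G\le1/2$.*

Thus, under delayed onset and a correct censoring shape, fixed errors in the working models rule out uniform consistency for the mean and for every fixed Huber threshold. For a well-specified median, they cost at most a subpolynomial factor.

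## 6. Discussion

The improvement over double robustness requires the shape of the censoring hazard to be known with error below $\epsilon_S\epsilon_G$, as Theorem 2 makes precise for delayed onset. Such knowledge could come from the study design, external data, or a constant-hazard assumption. We do not claim that a baseline hazard estimated from the same censored sample is accurate enough.

Our results concern orders of magnitude. The ECC loss may have a much larger variance than the AICPW loss, and we have not studied it numerically. Its tuning in Theorem 1 uses the error levels. For the $L_1$-norm loss, we have not determined the rate under gradual onset or misspecification, nor whether the subpolynomial factor in Theorem 4 is necessary.

## Supplementary Material

Write $\delta=\epsilon_S\epsilon_G$. Calculations involving functions of time are conditional on $X=x$.

### S1. Proofs for Section 3.2

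**Proof of Proposition 1.** The variable $\ell(T)-\ell(Y)=\int\ell'(t)\mathbb I(Y\le t<T)\,dt$ has mean $\int\ell'S_0(1-G_0)\,dt$. The second term of (3.1) has mean $\int\ell'S_0G_0(1/G-1)\,dt$. Hence the first two terms have bias $-\int S_0\ell'U\,dt$.

The last two terms have mean $\int hS_0G_0(\lambda_0-\lambda)/G\,dt$. Since $U'=(\lambda_0-\lambda)G_0/G$, this equals $\int S_0hU'\,dt$. ∎

**Proof of Proposition 2.** Put $Q=S_0/S$. By (2.2), $|Q-1|\le\epsilon_S$ and $|S_0-S|\le\epsilon_S(1-S)$. If $\Lambda(t)\le b\le b_*$, then $t\le Mb$, and (C2) gives
$$
S(t)\gtrsim1,\qquad|Q(t)-1|\lesssim\epsilon_Sb^\nu.\tag{S.1}
$$
With $U_s=1-e^{-s\Lambda}$, the formula for $U'$ and (2.3) give
$$
|U'|\lesssim\epsilon_G,\qquad|U'-U_s'|\lesssim\epsilon_0,\qquad|U(t)-U_s(t)|\lesssim\epsilon_0t.\tag{S.2}
$$

(a) By (3.2), (3.5), and Fubini's theorem, the bias of $Z(O,v)$ is
$$
\int_0^1S(u)\psi_v'(u)\int_0^u\{Q(t)-Q(u)\}U'(t)\,dt\,du.
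$$
The inner integral is $O(\delta u)$ and $\psi_v'(u)\le1/u$, which proves the upper bound.

Now take $s\equiv\epsilon_G$, $\tilde s=0$, and $q_0=q\{1+\epsilon_S(2S-1)\}$. Then $Q(t)-Q(u)=\epsilon_S\{S(t)-S(u)\}\ge0$ for $t\le u$, and $U'\gtrsim\epsilon_G$. The functions $S$, $q$, and $\psi_v'$ are bounded below on a fixed-length neighborhood of $e^v$. Hence the bias is $\gtrsim\delta$.

(b) Let $h=h^{\rm E}[\psi_v]$ and $J_k=J_k[\psi_v]$. Then $0\le J_k\lesssim1$ and $\int|h|\,dt\lesssim1+\sum_{k\in\mathcal K}b_k^{1-k}$. By (S.2), replacing $U$ by $U_s$ in (3.5) costs at most the terms of (3.6) that contain $\epsilon_0$. After this replacement, the bias is
$$
\int_0^1S_0\psi_v'\,\Phi(s\Lambda)\,dt-\sum_{k\in\mathcal K}\frac{k-1}kJ_k\int_0^1Q\,b_k^{-k}K_k(\Lambda/b_k)\,se^{-s\Lambda}\lambda\,dt,\tag{S.3}
$$
where
$$
\Phi(u)=(1+u)e^{-u}-1=-\sum_{k\ge2}\frac{(k-1)(-u)^k}{k!}.
$$
Replacing $S_0$ by $S$ and truncating the series, the first integral in (S.3) equals
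$$
-\sum_{k=2}^m\frac{(k-1)(-s)^k}{k!}J_k+O(\epsilon_S\epsilon_G^2+\epsilon_G^{m+1}).
$$
By (S.1), replacing $Q$ by one in the $k$th remaining integral costs $O(\delta b_k^{\nu}b_k^{1-k})$. By (3.3), that integral then becomes
$$
s\,b_k^{1-k}\int_0^1K_k(y)e^{-sb_ky}\,dy=-\frac{(-s)^k}{(k-1)!}+O(\epsilon_G^{m+1}).
$$
The terms in $s^k$ therefore cancel for each $k\in\mathcal K$, which proves (3.6). ∎

### S2. Upper bounds

The second derivative of $E\{\ell_v(T)\mid X\}$ in $v$ is $P(|\log T-v|<\eta\mid X)$. By (C2) and (2.2), it is bounded below on $[v_-,v_+]$. Since $\mathcal F$ is convex and compact, $f_0$ exists and
$$
R(f)-R(f_0)\gtrsim\|f-f_0\|^2,\qquad f\in\mathcal F.\tag{S.4}
$$

**Lemma 1.** *Suppose that $L^*(O,\cdot)$ is Lipschitz on $[v_-,v_+]$ with constant $W(O)$, where $E(W^j\mid X)\le j!\,V^{j-1}$ for all integers $j\ge2$ and some $V\ge1$. Suppose that, for a constant $c>0$ and all $f\in\mathcal F$,*
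$$
E[L^*\{O,f(X)\}-L^*\{O,f_0(X)\}]\ge c\|f-f_0\|^2-\beta\|f-f_0\|.\tag{S.5}
$$
*Then (4.1) satisfies $E\|\hat f_n-f_0\|\lesssim\beta+(V/n)^a$.*

**Proof.** We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, $\mathcal F$ has a supremum-norm $u$-net whose log cardinality is $\lesssim u^{-1/\alpha}$. Their Lemma 3.4.3 concerns $\|g\|_B^2=2E(e^{|g|}-1-|g|)$. It states that a class with $\|g\|_B\le\sigma$ satisfies
$$
E\sup_g|(\mathbb P_n-P)g|\lesssim\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{n\sigma^2},\qquad\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(u)\}^{1/2}du,
$$
where $\mathbb P_n$ is the empirical measure and $N_{[\,]}$ is the bracketing number for $\|\cdot\|_B$.

Put $D=2(v_+-v_-)$ and $g_f=L^*\{O,f(X)\}-L^*\{O,f_0(X)\}$. For any function $\kappa(X)$ bounded by $D$, expanding the exponential gives
$$
\Big\|\frac{W\kappa(X)}{2DV}\Big\|_B\le\frac{\|\kappa\|}{D\sqrt V}.
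$$
Consider the functions $g_f/(2DV)$ with $\|f-f_0\|\le z\le D$. We may take $\sigma=z/(D\sqrt V)$. A $u$-net $\{f_i\}$ gives brackets $(g_{f_i}\pm uW)/(2DV)$ of size at most $2u/(D\sqrt V)$. Since $\alpha>1/2$, it follows that $\mathcal J\lesssim z^{1-1/(2\alpha)}/\sqrt V$. With $\bar r=(V/n)^a$ and $z\ge\bar r$, we obtain
$$
E\sup_{\|f-f_0\|\le z}|(\mathbb P_n-P)g_f|\lesssim\sqrt{\frac Vn}\,z^{1-1/(2\alpha)}+\frac Vnz^{-1/\alpha}\lesssim z^2\Big(\frac{\bar r}z\Big)^{1+1/(2\alpha)}.
$$
Let $z$ exceed a large constant multiple of $\beta+\bar r$. If $z/2<\|\hat f_n-f_0\|\le z$, then (4.1) and (S.5) force this supremum to be $\gtrsim z^2$. Markov's inequality and summation over dyadic shells give
$$
P(\|\hat f_n-f_0\|>z)\lesssim(\bar r/z)^{1+1/(2\alpha)}.
$$
Integrating over $z$ completes the proof. ∎

**Upper bounds in Theorems 1 and 2.** By (S.4), both adjusted losses satisfy (S.5), with $\beta$ the gradient bias. The conditional density of $Y$ is bounded, so $E(|\log Y|^j\mid X)\lesssim j!$.

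For the AICPW loss, $0\le h^{\rm A}[\psi_v](t)\le\log(1/t)$. Hence $W\lesssim1+|\log Y|$ and $V\lesssim1$. Lemma 1 bounds its error by a constant multiple of $r_n+\delta$.

For the ECC loss, (3.1), (3.4), and (S.1) give
$$
W\lesssim1+|\log Y|+\sum_{k\in\mathcal K}\{b_k^{1-k}+b_k^{-k}\mathbb I(Y\le Mb_k)\}.
$$
Up to a constant raised to the power $j$, the $j$th moment of the $k$th summand is at most $b_k^{1-jk}$. For $j\ge2$, this is at most $(b_k^{1-2k})^{j-1}$. Thus $V\lesssim1+\sum_{k\in\mathcal K}b_k^{1-2k}$, and
$$
E\|\hat f_n-f_0\|\lesssim\beta+r_n+\sum_{k\in\mathcal K}r_nb_k^{-(2k-1)a}.\tag{S.6}
$$
The upper bound in Theorem 2 now follows from (3.6), with the choices stated there.

For Theorem 1, let $m=\lceil\nu\rceil$. If $\delta\le\max(r_n,\epsilon_G^{m+1})$, the right-hand side of (5.1) is $\gtrsim r_n+\delta$, and the AICPW loss suffices. Whenever $\delta>r_n$, define $\bar b_k=(r_n/\delta)^{1/\{\nu_k+(2k-1)a\}}<1$, so that
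$$
\xi_k=\delta\,\bar b_k^{\nu_k}=r_n\bar b_k^{-(2k-1)a}.\tag{S.7}
$$
In the remaining case $\delta>\max(r_n,\epsilon_G^{m+1})$, use the ECC loss with $\mathcal K=\{2\le k\le m:\xi_k<\epsilon_G^k\}$ and $b_k=b_*\bar b_k$. Here $\epsilon_G^{m+1}=\min(\epsilon_G^{m+1},\xi_{m+1})$, so (3.6), (S.6), and (S.7) give the bound in (5.1). ∎

**Proof of Theorem 4.** The constant $A$ may increase from line to line, but does not depend on $m$.

Let $\pi_j$ be the orthonormal Legendre polynomials on $[0,b_*]$. Their three-term recurrence gives $|\pi_j|\le A^{j+1}$ on $[0,M]$. On $[0,b_*]$ we have $K^y=\sum_{j<m}\pi_j\int_0^y\pi_j$, so $|K^y|\le A^m$.

Since $S_0=1$ wherever $\Lambda\le b_*$, Proposition 1 and (S.2) give
$$
E\{\widehat U(t)\mid X\}=\int_0^{b_*}K^{\Lambda(t)}(y)\,se^{-sy}\,dy+O(A^m\epsilon_0).
$$
On $[0,M]$, the function $se^{-sy}$ is within $A^m\epsilon_G^{m+1}/m!$ of its Taylor polynomial of degree $m-1$. Also, $\int_0^{\Lambda(t)}se^{-sy}dy=U_s(t)$. The defining property of $K^y$ and (S.2) therefore yield
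$$
|E\{\widehat U(t)\mid X\}-U(t)|\le\beta:=A^m(\epsilon_0+\epsilon_G^{m+1}/m!).
$$
Hence the conditional mean of the integrand in (5.3) is within $\beta$ of $\{1-U(e^w)\}\{S_0(e^w)-1/2\}$. This product has the sign of $f_0(X)-w$, and its absolute value is $\gtrsim|f_0(X)-w|$. Integrating from $f_0(X)$ to $f(X)$ gives (S.5).

The integrand is bounded by $A^m$, so Lemma 1 applies with $V=A^{2m}$ and gives the stated bound. Finally, the least $m$ with $m!\ge n$ is $O(\log n/\log\log n)$. ∎

### S3. Lower bounds

#### S3.1. Reduction to mixtures

A *mixture* assigns to each $x$ a finite set of weights and components. Each component is a law of independent $T$ and $C$ that satisfies (2.2) and (2.3) at $x$.

**Lemma 2.** *Assume (C1)–(C3). There is a constant $c_0>0$ with the following property. Let $0<r\le c_0$. Let $\Pi_z$, $0\le z\le r$, be mixtures with a common number of components, measurable in $(x,z)$. Suppose that, for all $x$ and $z$:*

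*(i) $\psi_{\theta(x)+z}(T)$ has mean zero under $\Pi_z$;*

*(ii) the squared Hellinger distance between the laws of $(Y,\Delta)$ under $\Pi_z$ and $\Pi_0$ is at most $c_0n^{-1}r^{-1/\alpha}$.*

*Then $\mathcal R_n\gtrsim r$, even for uniform $X$. If (i) holds within every component, the bound holds over well-specified distributions.*

**Proof.** Let $X$ be uniform. Take a smooth nonzero function $\varphi_0$, supported in $(0,1)$, with values in $[0,1]$. Put $N=\lfloor c_1r^{-1/\alpha}\rfloor$, and for $\iota\in\{0,1\}^N$ define
$$
z_\iota(x)=r\sum_{i=1}^N\iota_i\,\varphi_0(Nx_1-i+1),\qquad f_\iota=\theta+z_\iota.
$$
Choose $c_1$, and then $c_0$, small enough. Then $N\ge c_1r^{-1/\alpha}/2\ge1$, and (C3) gives $f_\iota\in\mathcal F$.

Let $\bar P_\iota$ use the mixture $\Pi_{z_\iota(x)}$ at $x$. By (i), its risk $\bar R_\iota$ is minimized at $f_\iota$. If $\iota$ and $\iota'$ differ in one coordinate, (ii) bounds the squared Hellinger distance between the observed samples by $2c_0/c_1\le1$.

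Under this condition, Assouad's lemma (Tsybakov (2009, Thm. 2.12)) states that every estimator of $\iota$ has worst-case expected Hamming error $\gtrsim N$. The $L_1$-distance between $f_\iota$ and $f_{\iota'}$ is a constant multiple of $r/N$ times their Hamming distance. Therefore, for every $\hat f$,
$$
\max_\iota E_{\bar P_\iota}\|\hat f-f_\iota\|\gtrsim r.\tag{S.8}
$$

It remains to pass from mixtures to members of $\mathcal P$. Fix $\iota$, and assume without loss that $\hat f$ takes values in $[v_-,v_+]$. Divide the cube into $N'$ slabs of equal volume, and attach an independent uniform variable to each slab. At each $x$, use the variable of its slab to select one component according to the weights at $x$. This defines a random $P\in\mathcal P$.

If the $X_i$ lie in distinct slabs, their components are selected independently. Hence the law of the sample, averaged over $P$, is within $n^2/N'$ in total variation of its law under $\bar P_\iota$.

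For fixed $f$, the risk $R_P(f)$ has mean $\bar R_\iota(f)$ and variance $O(1/N')$. These risks are uniformly Lipschitz in the supremum norm on the compact set $\mathcal F$. Thus $E\sup_{\mathcal F}|R_P-\bar R_\iota|\to0$ as $N'\to\infty$. The mixture density of $T$ satisfies (2.2), so (S.4) holds for $\bar R_\iota$. It follows that $E\|f_0(P)-f_\iota\|\to0$.

Letting $N'\to\infty$ transfers (S.8) to $\mathcal P$. If (i) holds within every component, each such $P$ is well specified. ∎

#### S3.2. Preliminaries

Write $\epsilon=\epsilon_G$ and $t_0=e^{\theta(x)}$. By (C3), there is a constant $d>0$ such that $[t_0-2d,t_0+2d]\subset[e^{v_-},e^{v_+}]$ and $|\log t-\theta(x)|<\eta/2$ on $I=[t_0-d,t_0+d]$. On $I$, both $q$ and $S$ are bounded below.

In each construction, $r$ is a sufficiently small constant multiple of the claimed bound. In particular $r\le\eta/2$, so $\psi'_{\theta+z}(t)=1/t$ on $I$ for $0\le z\le r$. Let $\varphi(t)=(d-|t-t_0|)_+$.

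Let $u$ be Lipschitz with $u(0)=u(1)=0$. Then $S+u$ is a survivor function satisfying (2.2) whenever $|u'|\le\epsilon_Sq$. Put $y_z=-\int\psi_{\theta+z}\,q\,dt$, which lies in $[0,z]$. Integration by parts shows that $\psi_{\theta+z}(T)$ has mean zero under $S+u$ exactly when
$$
\int_0^1u\,\psi'_{\theta+z}\,dt=y_z.\tag{S.9}
$$

Suppose that component $j$ has weight $w_j$, survivor function $S^{(j)}$, and censoring survivor function $G\,\Gamma_j(\Lambda)$. A component of *level* $s$ has $\Gamma_j(y)=e^{-sy}$. Define
$$
H=\sum_jw_jS^{(j)}\Gamma_j(\Lambda),\qquad H_1=\sum_jw_jS^{(j)}\Gamma_j'(\Lambda).
$$
Then $P(Y>t)=GH$, and the subdensity of censored observations is $\lambda G(H-H_1)$. Thus $(H,H_1)$ determines the observed law. In particular, if $H=S\,\Gamma(\Lambda)$ and $H_1=S\,\Gamma'(\Lambda)$ for some function $\Gamma$, the uncensored and censored subdensities are
$$
qG\,\Gamma(\Lambda)\qquad\text{and}\qquad\lambda GS\,(\Gamma-\Gamma')(\Lambda).\tag{S.10}
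$$

#### S3.3. The term $r_n$

Use one component, of level zero, with survivor function $S+\mu\varphi$. Equation (S.9) determines $\mu$, and $0\le\mu\lesssim r$. Since $\epsilon_S\ge r_n$, condition (2.2) holds when $r$ is a small multiple of $r_n$.

Both subdensities change by a relative amount $O(r)$, so the squared Hellinger distance is $O(r^2)$. Because $nr_n^{2+1/\alpha}=1$, Lemma 2 gives $\mathcal R_n\gtrsim r_n$.

#### S3.4. The term $\epsilon_S\epsilon_G^2$, and proof of Theorem 3

Use three equally weighted components, of levels $-\epsilon$, $0$, and $\epsilon$, with survivor functions
$$
S+e^{-\epsilon\Lambda}u,\qquad S-2u,\qquad S+e^{\epsilon\Lambda}u.
$$
Neither $H$ nor $H_1$ depends on $u$, so the observed law does not depend on $u$. Define
$$
g_1(y)=1,\qquad g_2(y)=\frac{\sinh\epsilon y}{\epsilon},\qquad g_3(y)=\frac{\cosh\epsilon y-1}{\epsilon^2}.
$$
All three components satisfy (S.9) if
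$$
\Big(\int u\,g_i(\Lambda)\,\psi'_{\theta+z}\,dt\Big)_{i=1,2,3}=\Big(-\frac{y_z}2,\ 0,\ \frac{3y_z}{2\epsilon^2}\Big).\tag{S.11}
$$

Take $u=\varphi\sum_i\mu_ig_i(\Lambda)$. Then (S.11) is a linear system with matrix $\int_I\varphi\,g_i(\Lambda)g_j(\Lambda)t^{-1}dt$. By (C1), this matrix dominates a constant multiple of the Gram matrix of $(g_1,g_2,g_3)$ on a subinterval of $[0,M]$ of length $d/M$.

The functions $g_i$ extend continuously to $\epsilon=0$ as $(1,y,y^2/2)$. For every $\epsilon\in[0,1/2]$, they are linearly independent on every interval. By compactness, the smallest eigenvalue is bounded below uniformly.

Hence $|\mu_i|\lesssim r/\epsilon^2$. The three perturbations are supported in $I$ and have derivatives $O(r/\epsilon^2)$. They satisfy (2.2) when $r$ is a small multiple of $\epsilon_S\epsilon^2$. Every component has $\tilde s=0$, so the last assertion of Lemma 2 proves Theorem 3. ∎

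#### S3.5. Exchanging a change in censoring for a change in survival

The remaining constructions share two components, each of weight $1/3$, with levels $0$ and $\epsilon$. Let $\gamma$ be twice continuously differentiable and vanish near zero. Give these components the survivor functions $S+3u_0$ and $S+3u_1$, respectively, where
$$
u_0=-S\Big\{\gamma(\Lambda)+\frac{\gamma'(\Lambda)}\epsilon\Big\},\qquad u_1=Se^{\epsilon\Lambda}\frac{\gamma'(\Lambda)}\epsilon.\tag{S.12}
$$
Both perturbations vanish at $0$ and $1$. They change $H$ by $-S\gamma(\Lambda)$ and $H_1$ by $-S\gamma'(\Lambda)$. They change the survivor function of $T$ in the mixture by
$$
u_0+u_1=S\Big\{\gamma'(\Lambda)\frac{e^{\epsilon\Lambda}-1}\epsilon-\gamma(\Lambda)\Big\}.
$$

For a fixed $k\ge2$, we take
$$
\gamma=\mu\chi\phi_k,\qquad\phi_k(y)=\Big(\frac{1-e^{-\epsilon y/k}}\epsilon\Big)^k.
$$
Here $\mu\ge0$, and $\chi$ is a smooth nondecreasing function that vanishes near zero and equals one from $\Lambda(t_0-d)$ onward. On $[0,M]$, we have $\phi_k(y)\asymp y^k$ and $|\phi_k^{(i)}(y)|\lesssim y^{k-i}$ for $i=1,2$.

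Note that $\phi_k'/\phi_k=\epsilon/(e^{\epsilon y/k}-1)$ and $e^{\epsilon y}-1\ge k(e^{\epsilon y/k}-1)$. Together with $\chi'\ge0$, these give
$$
u_0+u_1\ge\mu(k-1)S\,\chi(\Lambda)\phi_k(\Lambda).
$$
The right-hand side is nonnegative everywhere and is $\gtrsim\mu$ on $I$. Since $u_0+u_1$ is linear in $\mu$, equation (S.9) for $u=u_0+u_1$ has a unique solution, with $0\le\mu\lesssim r$.

All other components below have survivor function $S$. Condition (i) of Lemma 2 therefore holds for this $\mu$.

#### S3.6. The terms $\min(\epsilon_G^k,\xi_k)$

Assume gradual onset, and fix $2\le k\le\lceil\nu\rceil+1$. If $\delta\le r_n$, then $\xi_k\le r_n$ and Section S3.3 suffices. Otherwise, let $b$ be a fixed multiple of $\bar b_k$ in (S.7), small enough that $b\le\Lambda(t_0-d)$. Let $\chi(y)=\chi_1(y/b)$, where $\chi_1$ is fixed and rises from zero to one on $[1/2,1]$. Take $r$ to be a small multiple of $\min(\epsilon^k,\xi_k)$.

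Add $k+1$ components with survivor function $S$, levels $j\epsilon/k$, and weights
$$
\frac1{3(k+1)}+\mu\epsilon^{-k}(-1)^j\binom kj,\qquad j=0,\ldots,k.
$$
These weights sum to $1/3$. They are nonnegative because $\mu$ is at most a small multiple of $\epsilon^k$.

To verify (2.2), note that $|\gamma^{(i)}(y)|\lesssim\mu y^{k-i}\mathbb I(y\ge b/2)$ for $i=0,1,2$. By (S.12), (C2), and (S.7),
$$
\frac{|u_0'(t)|+|u_1'(t)|}{q(t)}\lesssim\frac\mu\epsilon\,t^{k-1-\nu}\,\mathbb I\Big(t\ge\frac b{2M}\Big)\lesssim\frac{r}{\epsilon\,\bar b_k^{\nu_k}}=\frac{r\,\epsilon_S}{\xi_k}.
$$
Thus (2.2) holds.

By the binomial theorem, the change in the weights adds $\mu S\phi_k(\Lambda)$ to $H$ and $\mu S\phi_k'(\Lambda)$ to $H_1$. Combining this with (S.12), the observed law has the form (S.10) with
$$
\Gamma=\bar\Gamma+\mu(1-\chi)\phi_k,
$$
where $\bar\Gamma$ corresponds to $\mu=0$. Since $\bar\Gamma$ is an average of functions $e^{-sy}$ with $0\le s\le1/2$, both $\bar\Gamma$ and $\bar\Gamma-\bar\Gamma'$ are bounded below on $[0,M]$.

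The subdensities therefore change only where $\Lambda(Y)\le b$, an event of probability $O(b)$. There, their relative change is $O(rb^{k-1})$. The squared Hellinger distance is consequently $O(r^2b^{2k-1})$.

By (S.7), $n\,\xi_k^{2+1/\alpha}\,\bar b_k^{2k-1}=1$, so condition (ii) of Lemma 2 holds. Hence $\mathcal R_n\gtrsim\min(\epsilon_G^k,\xi_k)$. With Sections S2, S3.3, and S3.4, this proves Theorem 1. ∎

#### S3.7. The term $\min(\epsilon_0,\epsilon_S\epsilon_G)$

Assume delayed onset and $\epsilon_0>0$. In Section S3.5, take $k=2$, and let $\chi$ rise from zero to one on $[\Lambda(t_0-2d),\Lambda(t_0-d)]$, with bounded first and second derivatives.

Add one component of weight $1/3$, with survivor function $S$ and censoring survivor function $G\{1+3\gamma(\Lambda)\}$. Its contributions to $H$ and $H_1$ cancel those of (S.12), so the observed law does not depend on $z$.

The added component satisfies (2.3) with $s=0$ and $\tilde s=-3\gamma'(\Lambda)/\{1+3\gamma(\Lambda)\}=O(r)$. The derivatives of $u_0$ and $u_1$ are $O(r/\epsilon)$ and are supported where $q\ge1/M$. All constraints hold when $r$ is a small multiple of $\min(\epsilon_0,\delta)$.

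Lemma 2 gives $\mathcal R_n\gtrsim\min(\epsilon_0,\delta)$. With Sections S2, S3.3, and S3.4, this proves Theorem 2. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Brunel, E., Comte, F. and Genon-Catalot, V. (2016). Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST* **25**, 570–590.

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika* **66**, 429–436.

Chen, L.-P. and Yi, G. Y. (2024). Unbiased boosting estimation for censored survival data. *Statistica Sinica* **34**, 439–458.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76**, 325–330.

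Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, 427–435.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *The Annals of Statistics* **9**, 1276–1288.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika* **74**, 301–309.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*, 3375–3383.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

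Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser, Boston.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *The International Journal of Biostatistics* **3**, 1–21.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: Nonparametric estimation. *Biometrika* **76**, 751–761.

Ying, Z., Jung, S. H. and Wei, L. J. (1995). Survival analysis with median regression models. *Journal of the American Statistical Association* **90**, 178–184.
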